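# Multi-Resource Online Selection with Convex Costs: Tight Prophet Inequalities via Static Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online selection with convex costs when buyers request bundles of resources and have independent valuations with known distributions. Each resource has a finite convex production cost $f$, and the number of resources is unrestricted. For divisible resources and concave valuations, we determine the optimal competitive ratio for every such $f$. It is the best constant in a one-dimensional inequality for a transform that generalizes the Dickman distribution. It is attained by buyer-specific price curves fixed before the first arrival, with ties broken by the seller, so adaptivity has no value in the worst case.

For quadratic costs the ratio is $e/(e-1)$, compared with $4$ under adversarial arrivals, and anonymous price curves suffice. For $f(y)=y^\sigma$ it is $(1+o(1))\,\sigma/(e\ln\sigma)$ as $\sigma\to\infty$. We also determine the optimal ratio for indivisible bundles, assuming a lower bound on the value per unit and a superlinear cost with finite Poisson averages. There, static anonymous item prices are optimal.

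## 1. INTRODUCTION

In online selection with convex costs (OSCC), introduced by Tan, Yu and Boutaba [1], a seller accepts or rejects requests for one resource whose marginal cost increases. Their optimal deterministic policy raises its threshold as units are sold. The extended version [2] proposes multi-unit demand and multiple resources as next steps. We take both steps, and ask what the seller gains from a demand forecast. What is the best possible ratio, and must prices still react to sales?

The setting has $m$ resources and $T$ buyers. Buyer $t$ arrives with a *type* $\theta_t=(A_t,v_t)$, consisting of a set $A_t\subset\mathbb R_+^m$ of options with $0\in A_t$ and a valuation $v_t:A_t\to\mathbb R$ with $v_t(0)=0$. The seller irrevocably chooses $x_t\in A_t$. The social surplus is

$$\sum_{t=1}^T v_t(x_t)-\sum_{j=1}^m f\Big(\sum_{t=1}^T x_{t,j}\Big).$$

We consider two versions.

- *Divisible resources.* $A_t$ is compact and convex, and $v_t$ is continuous and concave. This includes fractional combinatorial auctions with arbitrary complementarities.
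- *Indivisible resources.* $A_t\subseteq\{0,1\}^m$ is any menu of bundles. With $m=1$, this is OSCC without a capacity limit.

**(Assumptions)** We use two assumptions throughout.

**Assumption 1** (Independence). *The types are independent, and their distributions are known and finitely supported.*

**Assumption 2** (Soft supply). *The cost $f:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, with $f(0)=0$.*

Since $f$ is finite, Assumption 2 excludes the hard capacity allowed in [1].

**(Competitive Ratio)** An instance $\mathcal I$ specifies $m$, $T$ and the distributions in order of arrival. Let $\mathsf{OPT}(\mathcal I)$ be the expected optimal surplus in hindsight, and $\mathsf{ALG}(\mathcal I)$ the expected surplus of an online algorithm. The algorithm is *$\alpha$-competitive* if $\mathsf{OPT}(\mathcal I)\le\alpha\,\mathsf{ALG}(\mathcal I)$ for all instances. All our optimality claims refer to this worst case, in which $m$ is unbounded.

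**(Related Work)** Three lines of work are closest.

- *Adversarial arrivals.* Blum et al. [3] introduced online combinatorial auctions with production costs. For divisible resources and $f(y)=y^\sigma$, Huang and Kim [4] proved that the optimal ratio is $\sigma^{\sigma/(\sigma-1)}$. Sang, Sun and Tan [5] characterize the optimal pricing rules for a wider class of costs.
- *Independent arrivals.* Sekar [6] obtains ratio $2$ with static prices for fractionally subadditive buyers and convex costs. Oliveira, Singh and Singla [7] obtain ratio $2$ for divisible items in fixed supply and valuations with diminishing returns. Neither result covers complementarities.
- *Poisson bounds.* The decoupling inequality of Makarychev and Sviridenko [8] readily gives the ratio $(\mathbb E N^\sigma)^{1/(\sigma-1)}$ in our divisible model with $f(y)=y^\sigma$, where $N$ is Poisson with mean $1$. For quadratic costs this equals $2$. Poisson-averaged costs also determine the approximability of congestion games [9].

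To our knowledge, the optimal ratio in our model was not known even for quadratic costs. Section 2 states our results, and Section 3 proves them and credits the techniques they build on.

**(Notations)** Let $f^*(p)=\sup_{y\ge0}(py-f(y))$. Let $\Pi$ be a Poisson process on $(0,1)$ with intensity $du/u$. Its largest point is uniform on $(0,1)$. For a bounded random variable $Y\ge0$ with quantile function $Q$, define the *Dickman transform*

$$D(Y)\triangleq\sum_{u\in\Pi}u\,Q(u).\tag{1}$$

Then $\mathbb E D(Y)=\mathbb EY$. The variable $D(1)$ has the Dickman distribution, and all its moments are finite.

## 2. MAIN RESULTS

### 2.1 Static Pricing: $\mathsf{SP}_\pi$

**Algorithm 1:** Static Pricing ($\mathsf{SP}_\pi$)

```
Inputs: price curves π_{t,j}, fixed before the first arrival.
for each arriving buyer t do
    Allocate x_t ∈ argmax { v_t(x) − Σ_j π_{t,j}(x_j) : x ∈ A_t }
    Charge Σ_j π_{t,j}(x_{t,j})
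end for
```

Ties follow the seller's recommendation, which may be randomized but depends only on that buyer's identity and type. The policy never looks at earlier sales, so its outcome does not depend on the arrival order.

**Definition 1** (Externality Prices). *Among all rules in which each $x_t$ is a function of $\theta_t$ alone, take one with maximum expected surplus. Put $X_{-t,j}=\sum_{s\ne t}x_{s,j}$ and*

$$\pi_{t,j}(z)=\mathbb E\big[f(z+X_{-t,j})-f(X_{-t,j})\big].$$

For divisible resources, this maximization is a finite-dimensional concave program. If $f$ is strictly convex, the resulting prices leave no ties.

### 2.2 Optimality of $\mathsf{SP}_\pi$ for Divisible Resources

Our main theorem gives the optimal ratio for every cost. We use the convention $\inf\emptyset=\infty$.

**Theorem 1.** *Consider divisible resources under Assumptions 1 and 2. Let $\alpha^*(f)$ be the infimum of all $\alpha\ge1$ such that*

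$$\alpha\,\mathbb E f\big(D(Y)/\alpha\big)\le\mathbb E f(Y)\quad\text{for every finitely supported }Y\ge0.\tag{2}$$

- *If $\alpha^*(f)<\infty$, then $\mathsf{SP}_\pi$ with externality prices is $\alpha^*(f)$-competitive.*
- *No online algorithm, even an adaptive and randomized one, is $\alpha$-competitive for $1\le\alpha<\alpha^*(f)$. This holds even if each buyer requests a known amount of every resource in a known interval, values fractions of this request linearly, and has at most two possible values.*

For power costs, condition (2) can be made explicit.

**Theorem 2.** *Let $f(y)=y^\sigma$ with $\sigma\ge2$. Then $\alpha^*(f)$ is the unique $\alpha>0$ for which some positive, bounded, nondecreasing function $Q$ satisfies*

$$\mathbb E\Big(u+\frac{D}{Q(u)}\Big)^{\sigma-1}=\alpha^{\sigma-1}\quad\text{for all }u\in(0,1),\qquad D=\sum_{w\in\Pi}wQ(w).\tag{3}$$

*Moreover, $\alpha^*(f)=(1+o(1))\,\sigma/(e\ln\sigma)$ as $\sigma\to\infty$.*

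The adversarial ratio is $(1+o(1))\sigma$. Independent priors therefore save a factor asymptotic to $e\ln\sigma$.

**(Example: Quadratic Cost)** Take $\sigma=2$ and scale $Q$ so that $\mathbb ED=\int_0^1Q=1$. Eq. (3) gives $Q(u)=1/(\alpha-u)$. The normalization then reads $\ln\frac{\alpha}{\alpha-1}=1$, so

$$\alpha^*=\frac e{e-1}\approx1.582.$$

In this case one number per resource determines optimal prices, and all buyers can face the same curves.

**Theorem 3.** *Consider divisible resources with $f(y)=y^2$ under Assumption 1. Every instance admits numbers $\mu_1,\dots,\mu_m\ge0$ for which the anonymous prices $\pi_{t,j}(z)=2\mu_jz+z^2$ give expected surplus at least $(1-1/e)\,\mathsf{OPT}$. No online algorithm guarantees a larger fraction.*

### 2.3 Optimality of $\mathsf{SP}_\pi$ for Indivisible Resources

Here only the values of $f$ at integers matter, and we interpolate them linearly. As in [1], values per unit are at least $v_{\min}$, but we impose no upper bound. Put $F(\mu)=\mathbb Ef(\mathrm{Poisson}(\mu))$.

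**Theorem 4.** *Consider indivisible resources under Assumptions 1 and 2, with $v_t(x)\ge v_{\min}\sum_jx_j$ for all $x\in A_t$ and some $v_{\min}>0$. Suppose that $f(y)/y\to\infty$ and that $F$ is finite everywhere. The optimal ratio of online algorithms is the infimum of all $\alpha\ge1$ for which some $\gamma\ge1/\alpha$ satisfies*

$$\alpha\big(\gamma v_{\min}y-F(\gamma y)\big)\ge v_{\min}y-f(y)\quad\text{for }y=1,2,\dots\tag{4}$$

*When finite, this ratio is attained by static anonymous item prices $\pi_{t,j}(z)=p_jz$.*

**(Example: Quadratic Cost)** Let $f(y)=ay^2$ at the integers and $r=v_{\min}/a>1$. Then $F(\mu)=a(\mu^2+\mu)$, and (4) reduces to

$$\alpha\gamma^2\le1,\qquad \alpha\gamma(r-1-\gamma)\ge r-1.$$

The best choice is $\gamma=\min\{(r-1)/2,\,(r-1)/r\}$. Hence the optimal ratio is $4/(r-1)$ for $r\le2$, and $(r/(r-1))^2$ for $r\ge2$.

## 3. PROOFS

### 3.1 A Comparison Lemma

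For integrable $A,B\ge0$, write $A\preceq B$ if $\mathbb E\varphi(A)\le\mathbb E\varphi(B)$ for every convex nondecreasing $\varphi$. We use three facts. The first two are standard [10].

**(F1)** $A\preceq B$ if and only if $\mathbb E(A-c)^+\le\mathbb E(B-c)^+$ for all $c\ge0$.

**(F2)** Suppose $A_t\preceq B_t$ for all $t$, and each family is independent. Then $\mathbb E\psi(A_1,\dots,A_T)\le\mathbb E\psi(B_1,\dots,B_T)$ whenever $\psi$ is convex and nondecreasing in each coordinate. In particular, sums are ordered. So are compound Poisson sums with ordered terms and the same expected number of terms.

**(F3)** Let $U$ be uniform on $(0,1)$ and let $Q\ge0$ be bounded and nondecreasing. If $\mathbb E[B\mathbf 1_{U>u}]\ge\int_u^1Q$ for all $u\in[0,1]$, then $Q(U)\preceq B$.

To see (F3), note that $\{Q(U)>c\}=\{U>u\}$ almost surely for some $u$. Thus $\mathbb E(Q(U)-c)^+\le\mathbb E[(B-c)\mathbf 1_{U>u}]\le\mathbb E(B-c)^+$.

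We will give each buyer the conditional expectation of her offline allocation. Tang, Wu and Wu [11] used this estimator for fractional stochastic matching, and reduced its worst case to priority rules over Bernoulli arrivals. A version for correlated arrivals appears in [12]. The lemma below bounds the estimator for every law of the offline load and every convex cost. Its inequality (5) is the easy direction of Border's theorem [13], with a random supply.

**Lemma 1.** *Let $Y_1,\dots,Y_T\ge0$ be arbitrary functions of the independent types $\theta_1,\dots,\theta_T$, and let $Y=\sum_tY_t$. Then*

$$\sum_t\mathbb E[Y_t\mid\theta_t]\preceq D(Y).$$

*Proof.* Let $X_t=\mathbb E[Y_t\mid\theta_t]$. Let $Q_t$ and $Q$ be the quantile functions of $X_t$ and $Y$.

First, $X_t\preceq D(X_t)$. Indeed, with $U=\max\Pi$,

$$\mathbb E[D(X_t)\mathbf 1_{U>u}]\ge\mathbb E\sum_{w\in\Pi,\,w>u}wQ_t(w)=\int_u^1Q_t,$$

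so (F3) applies. By (F2), $\sum_tX_t\preceq\sum_tD(X_t)$, where the transforms use independent copies of $\Pi$.

Next we compare the terms of this sum with those of $D(Y)$. Using independent extra randomness, write $X_t=Q_t(U_t)$, where $U_t$ is uniform and depends only on $\theta_t$ and buyer $t$'s extra randomness. For $u_1,\dots,u_T\in(0,1]$, the events $E_t=\{U_t>u_t\}$ are independent. Their union has probability $1-u$, where $u=\prod_tu_t$. Therefore

$$\sum_t\int_{u_t}^1Q_t=\sum_t\mathbb E[Y_t\mathbf 1_{E_t}]\le\mathbb E[Y\mathbf 1_{\cup_tE_t}]\le\int_u^1Q.\tag{5}$$

Fix $\delta\in(0,1)$ and $c\ge0$. Since $wQ_t(w)$ is nondecreasing, the part of $(\delta,1)$ where it exceeds $c$ is, up to an endpoint, an interval $(u_t,1)$ with $u_t\in[\delta,1]$. Then $u\ge\delta^T$, and (5) gives

$$\sum_t\int_\delta^1(wQ_t(w)-c)^+\frac{dw}w=\sum_t\int_{u_t}^1Q_t+c\ln u\le\int_u^1(wQ(w)-c)\frac{dw}w\le\int_{\delta^T}^1(wQ(w)-c)^+\frac{dw}w.$$

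Keep only the points above $\delta$ in each $D(X_t)$, and only those above $\delta^T$ in $D(Y)$. Both truncated sums are compound Poisson with $T\ln(1/\delta)$ terms in expectation. By the last display and (F1), their terms are ordered, so by (F2) the sums are ordered. Monotone convergence as $\delta\downarrow0$ finishes the proof. ∎

### 3.2 Proof of Theorem 1

**(Upper Bound)** The map $\alpha\mapsto\alpha f(z/\alpha)$ is continuous and nonincreasing. By monotone convergence, (2) holds at $\alpha=\alpha^*(f)$.

Let $Y_t\in A_t$ be an optimal offline allocation, and set $\bar x_t=\mathbb E[Y_t\mid\theta_t]/\alpha$. This lies in $A_t$. By concavity and $v_t(0)=0$, we have $\mathbb Ev_t(\bar x_t)\ge\mathbb Ev_t(Y_t)/\alpha$. For each resource, write $L_j=\sum_tY_{t,j}$. Lemma 1 and (2) give

$$\mathbb Ef\Big(\sum_t\bar x_{t,j}\Big)\le\mathbb Ef\big(D(L_j)/\alpha\big)\le\frac1\alpha\,\mathbb Ef(L_j).$$

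So $\bar x$ has expected surplus at least $\mathsf{OPT}/\alpha$, and hence so does the rule $x$ of Definition 1.

Finally, each $x_t(\theta_t)$ maximizes $v_t(x)-\sum_j\pi_{t,j}(x_j)$. Otherwise, by independence, changing this one decision would increase the expected surplus. Thus $\mathsf{SP}_\pi$ implements $x$.

**(Lower Bound)** We use nested intervals, as in the lower bound for interval selection with hard capacities [14, 15]. The values are calibrated to the cost so that no constant factor is lost.

Let $1\le\alpha<\alpha^*(f)$. Choose $Y$ violating (2), with quantile function $Q$.

*Step 1: discretization.* For $\eta\in(0,1)$, let $n=\lceil\eta^{-2}\rceil$ and $u_i=(1-\eta)^{n-i}$ for $0\le i\le n$. For $1\le i\le n$, let $y_i=Q(u_{i-1})$, and let $B_i$ indicate that $\Pi$ meets $(u_{i-1},u_i]$. The $B_i$ are independent Bernoulli variables with mean $\eta$.

Put $Z=\sum_iu_iy_iB_i$. Let $Y'=y_i$ for the largest $i$ with $B_i=1$, and $Y'=0$ if there is none. Since $Y'\le Q(\max\Pi)$, we have $\mathbb Ef(Y')\le\mathbb Ef(Y)$.

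As $\eta\to0$, we have $u_0\to0$, and any finitely many points of $\Pi$ eventually lie in distinct cells. Almost surely they are continuity points of $Q$. Hence $\liminf Z\ge D(Y)$. By Fatou's lemma we can fix $\eta$ such that

$$\alpha\,\mathbb Ef(Z/\alpha)>\mathbb Ef(Y)\ge\mathbb Ef(Y').$$

Let $P=\phi(B_1,\dots,B_n)$ be the right derivative of $f$ at $Z/\alpha$. It takes values in a bounded interval $[0,P_{\max}]$, and $f^*(P)=PZ/\alpha-f(Z/\alpha)$. Therefore

$$\mathbb E[PZ]-\mathbb Ef(Y')>\alpha\,\mathbb Ef^*(P).\tag{6}$$

Set $p_i=\mathbb E[P\mid B_i=1]$.

*Step 2: the instance.* The resources are the $m=b^{n-1}$ leaves of a complete $b$-ary tree. Leaves have level $1$ and the root has level $n$. Let $I_g$ be the interval of leaves below a node $g$.

Each node $g$ of level $i$ is a buyer who requests $y_i$ units of every resource in $I_g$. Her value for a fraction $x_g\in[0,1]$ of this request is $B_g\,p_iy_i|I_g|\,x_g$. The $B_g$ are independent Bernoulli variables with mean $\eta$. Buyers arrive in increasing order of level.

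*Step 3: the offline surplus.* Accept $g$ in full if $B_g=1$ and all its proper ancestors have bit $0$. At level $i$ this has probability $\eta u_i$. Every resource then has a load distributed as $Y'$, so

$$\frac{\mathsf{OPT}}m\ge\sum_i\eta u_iy_ip_i-\mathbb Ef(Y')=\mathbb E[PZ]-\mathbb Ef(Y').\tag{7}$$

*Step 4: the online surplus.* For a leaf $j$, let $P_j$ be $\phi$ evaluated on the bits along the path from $j$ to the root. Let $\bar P_g$ be the average of $P_j$ over $I_g$. Apply $f(L)\ge P_jL-f^*(P_j)$ to the load of each resource. The surplus of any algorithm is then at most

$$\sum_jf^*(P_j)+\sum_i\ \sum_{g\text{ at level }i}y_i|I_g|\,x_g\,(B_gp_i-\bar P_g).$$

For $g$ at level $i$, the decision $x_g$ depends only on the algorithm's coins and the bits at levels at most $i$. In expectation we may therefore replace $\bar P_g$ by its conditional expectation $R_g\ge0$ given those bits.

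If $B_g=0$, the term is nonpositive. Now condition on $B_g=1$. If $i=1$, then $R_g=p_1$. If $i>1$, then $R_g$ is an average of $b$ independent variables, one for each child subtree. Each lies in $[0,P_{\max}]$ and has mean $p_i$. Thus $\mathbb E[\,|p_i-R_g|\mid B_g=1]\le P_{\max}/\sqrt b$. The intervals at each level partition the resources, so

$$\frac{\mathsf{ALG}}m\le\mathbb Ef^*(P)+\frac{P_{\max}}{\sqrt b}\sum_iy_i.\tag{8}$$

For large $b$, (6)–(8) give $\mathsf{OPT}>\alpha\,\mathsf{ALG}$ for every online algorithm. ∎

### 3.3 Proof of Theorem 2

By (2), $\alpha^*(f)^{\sigma-1}$ equals

$$K\triangleq\sup_{Y\not\equiv0}\ \mathbb ED(Y)^\sigma/\mathbb EY^\sigma\ \ge1.$$

By monotone approximation, the supremum may be taken over all bounded $Y\ge0$.

**(Uniqueness)** Suppose $(\alpha,Q)$ solves (3), and let $R\ge0$ be any bounded quantile function. Jensen's inequality with weights $uQ(u)/D$ gives

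$$\Big(\sum_{u\in\Pi}uR(u)\Big)^\sigma\le D^{\sigma-1}\sum_{u\in\Pi}uQ(u)\Big(\frac{R(u)}{Q(u)}\Big)^\sigma.$$

The Mecke formula [16] states that $\mathbb E\sum_{u\in\Pi}h(u,\Pi)=\int_0^1\mathbb Eh(u,\Pi\cup\{u\})\,du/u$ for measurable $h\ge0$. By this formula and (3), the right side has expectation

$$\int_0^1Q(u)^{1-\sigma}R(u)^\sigma\,\mathbb E\big(D+uQ(u)\big)^{\sigma-1}du=\alpha^{\sigma-1}\int_0^1R^\sigma.$$

Jensen's inequality is an equality for $R=Q$. Hence $K=\alpha^{\sigma-1}$.

**(Existence)** Let $\mathcal Q$ be the set of nondecreasing functions $Q:[0,1]\to[0,e]$ with integral $1$. It is convex and compact in $L^1$. Take $Q\in\mathcal Q$, define $D$ as in (3), and let $\|\cdot\|$ be the $L^{\sigma-1}$ norm.

For $\alpha>1$, let $Q_\alpha(u)$ be the unique $q>0$ with $\|u+D/q\|=\alpha$. It is continuous, increasing in $u$ and strictly decreasing in $\alpha$. Since $\mathbb ED=1$, the inequalities of Jensen and Minkowski give

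$$\frac1{\alpha-u}\le Q_\alpha(u)\le\frac{\|D\|}{\alpha-u},\qquad Q_\alpha(0)=\frac{\|D\|}\alpha.$$

So exactly one $\alpha$ has $\int_0^1Q_\alpha=1$. For this $\alpha$, the left inequality gives $\alpha/(\alpha-1)\le e$. Then $Q_\alpha(1)\le eQ_\alpha(0)\le e$, so $Q_\alpha\in\mathcal Q$.

This map from $\mathcal Q$ to itself is continuous. Indeed, $L^1$ convergence of $Q$ gives $L^1$ convergence of $D$, and hence convergence in $\|\cdot\|$ because $D\le eD(1)$. For each fixed $\alpha$, the functions $Q_\alpha$ then converge boundedly. Strict monotonicity in $\alpha$ makes the normalizing values converge as well. Schauder's fixed-point theorem now gives a solution of (3).

**(Asymptotics)** For a Poisson variable $N_\lambda$ with fixed mean $\lambda>0$,

$$(\mathbb EN_\lambda^\sigma)^{1/\sigma}=(1+o(1))\frac\sigma{e\ln\sigma}.\tag{9}$$

For the lower estimate, keep only the outcome $k=\lfloor\sigma/\ln\sigma\rfloor$ and use $(k!)^{1/\sigma}\to e$. For the upper estimate, use $x^\sigma\le(\sigma/(es))^\sigma e^{sx}$ with $s=\ln(\sigma/\ln\sigma)$.

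Counting the points of $\Pi$ above $e^{-\lambda}$ gives $D(1)\ge e^{-\lambda}N_\lambda$. So $K\ge e^{-\lambda\sigma}\,\mathbb EN_\lambda^\sigma$ for every $\lambda>0$.

In the other direction, $(wQ(w)-c)^+/w\le(Q(w)-c)^+$. Truncating as in Lemma 1, and padding with zero terms, shows that $D(Y)\preceq Y^{(1)}+\dots+Y^{(N_1)}$ for independent copies $Y^{(i)}$ of $Y$. By convexity, $K\le\mathbb EN_1^\sigma$, which is the constant of [8].

Both bounds and (9), with $\lambda\downarrow0$, give $K^{1/\sigma}\sim\sigma/(e\ln\sigma)$. The same then holds for $K^{1/(\sigma-1)}$. ∎

### 3.4 Proof of Theorem 3

Write $H=e/(e-1)$. The lower bound follows from Theorems 1 and 2. The guarantee rests on a maximal inequality.

**Lemma 2.** *For independent, finitely supported $X_t\ge0$ and any $\mu\ge0$,*

$$\mathbb E\big(\mu+\max_tX_t\big)^2\le H\Big(\mu^2+\sum_t\mathbb EX_t^2+\sum_t(\mathbb EX_t)^2\Big).$$

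*Proof.* Let $Q_t$ be the quantile function of $X_t$. Put $I_t(u)=\int_0^uQ_t$ and $h_t(u)=uQ_t(u)+I_t(u)$. The function $h_t$ is nondecreasing, and

$$\int_u^1h_t=I_t(1)-uI_t(u)\ge\int_u^1Q_t.$$

By (F3) and (F2), it suffices to bound $\mathbb E(\mu+M)^2$ for $M=\max_th_t(U_t)$, with independent uniform $U_t$.

Let $R$ be the quantile function of $M$. Under $du/u$, the set $\{R>z\}$ has measure $-\ln\Pr[M\le z]$. By independence, this is the sum of the measures of the sets $\{h_t>z\}$. Hence $\int_0^1R^2\,du/u=\sum_t\int_0^1h_t^2\,du/u$. Using $I_t(u)^2\le u\int_0^uQ_t^2$,

$$\int_0^1h_t^2\frac{du}u=\int_0^1uQ_t^2\,du+I_t(1)^2+\int_0^1I_t^2\frac{du}u\le\mathbb EX_t^2+(\mathbb EX_t)^2.$$

By Cauchy–Schwarz, $(\mu+R(u))^2\le H\mu^2/(H-u)+HR(u)^2/u$. Integrate over $u$ and use $\int_0^1du/(H-u)=1$. ∎

Now choose rules $x_t(\theta_t)\in A_t$ that maximize

$$\sum_t\mathbb Ev_t(x_t)-\sum_j\Big(\mu_j^2+\sum_t\mathbb Ex_{t,j}^2\Big),\qquad\mu_j=\sum_t\mathbb Ex_{t,j}.$$

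Put $p_{t,j}=2\mu_j+2x_{t,j}$ and $s_t=v_t(x_t)-p_t\cdot x_t$. First-order optimality and concavity give $v_t(y)\le s_t+p_t\cdot y$ for all $y\in A_t$. In particular $s_t\ge0$. Since $p_t$ is the gradient of the posted price at $x_t$, the option $x_t$ is the buyer's unique best response.

Using $f^*(p)=p^2/4$ for the first line and independence for the second,

$$\mathsf{OPT}\le\sum_t\mathbb Es_t+\sum_j\mathbb E\big(\mu_j+\max_tx_{t,j}\big)^2,$$

$$\mathsf{ALG}=\sum_t\mathbb Es_t+\sum_j\Big(\mu_j^2+\sum_t\mathbb Ex_{t,j}^2+\sum_t(\mathbb Ex_{t,j})^2\Big).$$

Lemma 2 gives $\mathsf{OPT}\le H\cdot\mathsf{ALG}$. ∎

### 3.5 Proof of Theorem 4

Write $v=v_{\min}$, and let $h_y(\gamma)$ be the left side of (4) minus its right side. The function $F$ is differentiable and convex, since $F'(\mu)=\mathbb E[f(N_\mu+1)-f(N_\mu)]$. Also $F\ge f$ by Jensen's inequality. So each $h_y$ is concave and tends to $-\infty$.

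**(Upper Bound)** This part is Poisson rounding in the style of [8, 9]. Over randomized rules $x_t(\theta_t)\in A_t$, maximize

$$\sum_t\mathbb Ev_t(x_t)-\sum_jF(\mu_j),\qquad\mu_j=\sum_t\mathbb Ex_{t,j}.$$

By first-order optimality, the maximizer uses only best responses to the prices $p_j=F'(\mu_j)$. Since $\mathrm{Bernoulli}(q)\preceq\mathrm{Poisson}(q)$, (F2) shows that its expected surplus is at least this maximum.

Suppose $(\alpha,\gamma)$ satisfies (4). Then $\gamma\le1$. Otherwise $F(\gamma y)\ge\gamma f(y)$ would give $h_y(\gamma)\le(\alpha\gamma-1)(vy-f(y))<0$ for large $y$.

Let $V$ and $L_j$ be the total value and the loads of the offline optimum, so $V\ge v\sum_jL_j$. One feasible rule serves buyer $t$ with probability $\gamma$, using the conditional law of her offline bundle given $\theta_t$. By Jensen's inequality, $\alpha\gamma\ge1$ and (4),

$$\alpha\,\mathsf{ALG}\ge\mathbb EV+\sum_j\mathbb E\big[(\alpha\gamma-1)vL_j-\alpha F(\gamma L_j)\big]\ge\mathbb EV-\sum_j\mathbb Ef(L_j)=\mathsf{OPT}.$$

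**(Lower Bound)** Suppose $\alpha\ge1$ admits no $\gamma$. The compact sets $\{\gamma\ge1/\alpha:h_y(\gamma)\ge0\}$ have empty intersection, so finitely many of them already do. The minimum of the corresponding $h_y$ has a negative maximum over $[1/\alpha,\infty)$, attained at some $\gamma_0$.

By optimality of $\gamma_0$, some mixture $h=\mathbb Eh_J$ of these functions has $h(\gamma_0)<0$ and $h'(\gamma_0)\le0$, with $h'(\gamma_0)=0$ unless $\gamma_0=1/\alpha$. Let $\bar y=\mathbb EJ$, and choose $w\ge v$ with $h'(\gamma_0)+\alpha(w-v)\bar y=0$. The concave function $h(\gamma)+(w-v)\bar y(\alpha\gamma-1)$ then has global maximum $h(\gamma_0)<0$. Equivalently,

$$\alpha W<w\bar y-\mathbb Ef(J),\qquad W\triangleq\max_{\gamma\ge0}\big(\gamma w\bar y-\mathbb EF(\gamma J)\big)\ge0.\tag{10}$$

The inequality is strict, so we may perturb the law of $J$ to have rational probabilities.

We now hide one good group among many, following [17, 18]. There are $G$ groups of $n$ buyers, where $n\ge\max J$. A resource of *kind* $y$ specifies $y$ members of each group, and belongs to exactly their bundles. For each $y$, include every such specification equally often, so that kind $y$ makes up a fraction $\Pr[J=y]$ of the $m$ resources.

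Each bundle has size $m\bar y/n$ and is worth $w$ per unit. Each buyer is independently *active* with probability $\varepsilon$. An active buyer requests her bundle, and an inactive buyer requests nothing. Accepting a fully active group gives

$$\frac{\mathsf{OPT}}m\ge\big(1-(1-\varepsilon^n)^G\big)\big(w\bar y-\mathbb Ef(J)\big).$$

Suppose an online algorithm accepts $k$ buyers. By Jensen's inequality, its surplus per resource is at most $wz-f(z)$, where $z=k\bar y/n$. This is at most $f^*(w)<\infty$. It is nonpositive when $k>Cn$, for an integer $C$ independent of $n,\varepsilon,G$.

If $k\le Cn$ and the accepted buyers belong to distinct groups, the surplus per resource is exactly

$$w\bar yk/n-\mathbb Ef\big(\mathrm{Binomial}(k,J/n)\big).$$

As $n\to\infty$, this is at most $W+o(1)$ uniformly in $k\le Cn$. To see this, pass to a subsequence with $k/n\to\gamma$, and use the Poisson limit and Fatou's lemma.

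When a buyer is accepted, the conditional probability that a later member of her group is active is at most $n\varepsilon$. So two of the first $Cn$ accepted buyers share a group with probability at most $Cn^2\varepsilon$. Therefore

$$\frac{\mathsf{ALG}}m\le W+o(1)+Cn^2\varepsilon f^*(w).$$

Choose $n$ large, then $\varepsilon$ small, then $G$ large. By (10), $\mathsf{OPT}>\alpha\,\mathsf{ALG}$. ∎

## 4. CONCLUSIONS AND FUTURE WORK

For independent buyers, soft supply and an unrestricted number of resources, we determined the optimal ratio for divisible resources and, under the conditions of Theorem 4, for indivisible ones. Static prices attain it in both cases.

Three questions remain. We do not know whether anonymous curves attain $\alpha^*(f)$ for divisible resources and every convex cost. The lower bound of Theorem 1 uses a particular arrival order, so identically distributed or randomly ordered buyers may allow a smaller ratio. Finally, our hard instances need many resources, and the optimal ratio for a fixed number of resources is open.
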